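# Identifying Discrete Latent Models from Logarithmically Many Discrete Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned representation can be interpreted only if the data determine it. For $D$ binary latent variables measured through $N$ binary observed variables in $K$ domains, identifiability has been established when $N\ge 2^D$ and $K\ge 2^{D+1}-N$. Sharper tensor methods lower this requirement but still need $N>D$. In this paper, we show that about $\log_2 D$ observed variables suffice when the latent variables are independent within each domain, with no parametric or graphical restriction on how they act. Except when $N=D=2$, almost every such model is locally identifiable if and only if $K(2^N-1-D)\ge N2^D$, and one further domain makes the solution globally unique. We also give conditions for dependent latent variables that follow any log-linear model.

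## 1 Introduction

Representation learning seeks the unobserved factors behind data, and identifiability is the guarantee that those factors are unique. For continuous variables, nonlinear *Independent Component Analysis* obtains this guarantee from several domains that share one injective mixing function (Khemakhem et al., 2020). The paper *Learning Discrete Latent Models from Discrete Observations* (henceforth LDLM) carries the multi-domain idea over to binary variables. Its main results, Theorems 4 and 5, give identifiability when $N\ge2^D$ and $K\ge2^{D+1}-N$. Its simulations suggest that independent latent variables need much less, but its conditions are the same with and without independence.

The best general bounds come from latent class models. With one domain, Kruskal's theorem gives generic identifiability for $N\ge2D+1$ (Allman et al., 2009). Improving on Bocci et al. (2014), Casarotti & Mella (2023) obtain it when $N\ge5$ and $2^D\le\lfloor2^N/(N+1)\rfloor-1$. These methods treat the latent states as unrelated classes. They cannot reach $N\le D$ with any number of domains, because each domain then brings at least as many unknowns as equations. Other work restricts the mechanism, through a measurement graph (Gu, 2022; Zhang et al., 2026), a Boolean rule (Nguyen & Zheng, 2010; Lin & Xu, 2026), or a binarized linear mixture of continuous sources (Hyttinen et al., 2022).

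The restriction $N>D$ matters when measurements are scarce and domains are plentiful. A registry may record only a few symptoms, influenced by many conditions, but record them in a great many populations.

In this paper, we determine exactly how many observed variables are needed under independence. We also determine the number of domains, exactly for local identifiability and to within one for strict identifiability. For instance, ten independent latent variables can be identified from four observed variables, where LDLM requires 1024. The proofs are in the Appendix.

## 2 Problem Statement

### Model Setting

- There are $D\ge1$ binary latent variables $\mathbf Z$, with $r=2^D$ *states* $z\in\{0,1\}^D$. Their distribution in domain $k\in\{1,\dots,K\}$ is $w_k=(w_{k,z})_z$.
- There are $N\ge2$ binary observed variables $\mathbf X$. We write $a_z=(P(X_i=1\mid \mathbf Z=z))_{i\le N}$.

**Assumption 1.** *The following hold.*

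1. *The $X_i$ are independent given $\mathbf Z$.*
2. *The vectors $a_z$ do not depend on the domain.*
3. *Each $\log w_k$ lies in a known linear space $H$ of dimension $d+1$, which is spanned by integer-valued functions of $z$ and contains $1,z_1,\dots,z_D$.*

Unrestricted positive latent distributions are the case $d=2^D-1$. Put $\phi(a)=\bigotimes_{i=1}^N(1,a_i)$. The distribution of $\mathbf X$ in domain $k$ is equivalent to its vector of moments

$$Mw_k=\sum_z w_{k,z}\,\phi(a_z).\tag{1}$$

**Definition 1.** The model is *locally identifiable* if almost every parameter $(a,w_1,\dots,w_K)$ is isolated among the parameters with the same moments (1). It is *strictly identifiable* if, for almost every parameter, every parameter with the same moments is obtained from it by relabeling the states.

The names follow LDLM, and the second notion is also called generic global identifiability. Some parameters must be excluded: if all $a_z$ coincide, the data say nothing about $\mathbf Z$. The proof in LDLM likewise needs the rank conditions of Sidiropoulos & Bro (2000).

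Each domain supplies $2^N-1$ equations and $d$ unknowns. We denote the surplus by

$$c=2^N-1-d.$$

## 3 Local Identifiability

The surpluses of all domains must together cover the $N2^D$ shared parameters. We first allow dependent latent variables.

**Theorem 1.** *Under Assumption 1, the model is not locally identifiable if $Kc<N2^D$. It is locally identifiable if $c\ge N$ and*

$$K\ge K_1:=\left\lceil \frac{2^D}{\lfloor c/N\rfloor}\right\rceil .$$

The proof lets each domain determine $\lfloor c/N\rfloor$ whole states and discards its remaining equations.

### 3.1 With Further Independence Condition

**Assumption 2.** *The latent variables are independent in each domain. Thus $H=\langle1,z_1,\dots,z_D\rangle$ and $c=2^N-1-D$.*

Theorem 3 of LDLM assumes the parameter count and reduces local identifiability to the rank of a Jacobian, without determining that rank. The next theorem settles it.

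**Theorem 2.** *Under Assumptions 1 and 2, the model is locally identifiable if and only if*

$$K(2^N-1-D)\ge N2^D\qquad\text{and}\qquad (N,D)\ne(2,2).$$

Here no equation may be discarded. The parameters of a single state must be divided between domains, and the main work is to show that their contributions are independent.

## 4 Strict Identifiability

Local identifiability leaves finitely many solutions. One further domain removes all but the relabelings.

**Theorem 3.** *Under Assumption 1, if $c>N$ and $K\ge K_1+1$, the model is strictly identifiable.*

For unrestricted latent distributions and $D\ge2$, this applies with $N=D+1$ and $K=D+3$. By Theorem 1, no smaller $N$ is possible, and this $N$ requires $K\ge D+1$. This special case is close to what the tensor methods above provide. Smaller families go further.

### 4.1 With Further Independence Condition

**Theorem 4.** *Under Assumptions 1 and 2, suppose that $(N,D)\neq(2,2)$ and*

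$$(K-1)(2^N-1-D)\ge N2^D.$$

*Then the model is strictly identifiable. The only ambiguity is to permute the latent variables and to exchange the two values of each, so their marginals are identified in every domain.*

**Corollary 1.** *Under Assumptions 1 and 2, some number of domains gives strict identifiability if and only if $N\ge\log_2(D+2)$ and $(N,D)\ne(2,2)$.*

## 5 Comparison with Reported Experiments

Table 1 evaluates the bounds at sizes simulated in LDLM. We ran no new experiments.

| $N$ | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|
| LDLM, Theorem 5 | – | – | – | – | 8 |
| LDLM, simulations | >20 | 5 | 3 | 3 | 2 |
| Sufficient (Theorem 4) | 7 | 4 | 3 | 2 | 2 |
| Necessary (Theorem 2) | 6 | 3 | 2 | 1 | 1 |

Table 1: Domains for strict identifiability with $D=3$ independent latent variables.

LDLM treats $N=D=3$ as unidentifiable on the basis of its simulations. Theorem 4 shows that seven domains identify it. For $D=10$, the theorem requires 12 domains when $N=10$ and 821 when $N=4$.

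## 6 Discussion

The conditions can be summarized as follows.

1. Assumption 1, $c\ge N$, $K\ge K_1$: local identifiability.
2. Assumption 1, $c>N$, $K\ge K_1+1$: strict identifiability.
3. Assumptions 1 and 2, $(N,D)\ne(2,2)$: local identifiability exactly when $Kc\ge N2^D$, and strict identifiability with one more domain.

Under independence, we leave strict identifiability undecided only at $K=\lceil N2^D/c\rceil$. We do not describe the exceptional null set, and we give no finite-sample or computational guarantees.

# A Appendix

## A.1 Background Knowledge

We work over $\mathbb C$. *General* means outside a proper algebraic subset. A lower bound on a general rank may be checked at any special or limiting configuration.

Let $V=V_N=(\mathbb C^2)^{\otimes N}$, and let $V^0$ be the hyperplane where the zeroth moment vanishes. The vectors $\partial_i\phi(a)$ are the *columns* at $a$. They span an $N$-dimensional space $T_a\subset V^0$. The space $\hat T_a=\langle\phi(a)\rangle+T_a$ is tangent to the cone of rank-one tensors, and in this sense it is defined at every point of $(\mathbb P^1)^N$.

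A sum of subspaces has *maximal rank* if it is direct or equals $V$. Adding $\phi(b)$ for a general $b$ preserves maximal rank, since these vectors span $V$.

**Fact 1** (Catalisano et al., 2011, Theorem 4.1, with Terracini's lemma). *For $q$ general points, $\sum\hat T_{a_i}$ has maximal rank, except that its dimension is 14 when $N=4$ and $q=3$.*

**Fact 2** (Rado, 1942). *Given subspaces $R_k$ and integers $c_k\ge0$, one can choose $c_k$ vectors from each $R_k$, all jointly independent, if and only if $\dim\sum_{k\in I}R_k\ge\sum_{k\in I}c_k$ for every set $I$.*

We also need two explicit relations. Three general points $a,b,b'$ can be moved to the diagonal of $(\mathbb P^1)^N$ by $\mathrm{PGL}_2^N$. They therefore lie on a rational normal curve of degree $N$, whose tangent direction at $a$ is

$$\ell(a;b,b')=\sum_i\frac{(b_i-a_i)(b'_i-a_i)}{b'_i-b_i}\,\partial_i\phi(a).\tag{2}$$

All its coefficients are nonzero, and the direction varies with either $b$ or $b'$. By Fact 1 there is exactly one linear relation, up to scale,

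- among $\hat T_a,\hat T_b,\hat T_{b'}$ when $N=4$;
- among $\hat T_a,\hat T_b,\phi(b')$ when $N=3$.

Hermite interpolation on the curve produces this relation. It also shows that the component in each space $T$ involved is a nonzero multiple of the corresponding direction (2).

## A.2 Lemmas for One Domain

Call $B\subset V$ *good* if $B+T_{a_1}+\dots+T_{a_q}$ has maximal rank for all $q$ and general $a_i$. This is an open condition on $B$. We establish it by the Horace method of Alexander & Hirschowitz (1995), splitting one factor as in Abo et al. (2009).

Put $n=N-1$ and write $V_N=V_n\oplus V_n$, so that $\phi(a,x)=(\phi(a),x\phi(a))$. The space $T_{(a,x)}$ has three useful limits.

- **Type I** ($x=0$): $T_a\oplus\langle\phi(a)\rangle$.
- **Type II** ($x\to\infty$): $0\oplus\hat T_a$.
- **Type III** ($a_i\to\infty$, then $x\to\infty$): $\langle\partial_i\phi(a)\rangle\oplus\langle\partial_i\phi(a),\ \partial_k\partial_i\phi(a):k\ne i\rangle$.

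The second summand of type III is a hyperplane in $\hat T$ at the point with $a_i=\infty$. It omits the derivative along the $i$th factor.

**Lemma 1.** *Let $B=B_0\oplus B_1$. Suppose that $B_0$ is good, of codimension $pn+j$ with $0\le j<n$. Suppose that $B_1$ has codimension $\eta$ in a direct sum of lines $\langle\phi(b)\rangle$ and spaces $\hat T_b$ at general points. If*

$$n\ne4,\qquad j+\eta\le p,\qquad \dim B+N(p+j)\le2^N,$$

*then $B$ is good.*

*Proof.* By the last inequality, it suffices to treat $q\ge p+j$. Take $p$ points of type I. In the first summand they leave codimension $j$. One more $T_a$ would fill that summand, so $j$ general columns with distinct indices fill it exactly. Supply these by $j$ points of type III, and give all other points type II.

In the second summand, first omit the $p$ vectors of type I. Enlarge $B_1$ to the given direct sum, and enlarge each hyperplane of type III to its $\hat T$. The infinite coordinates lie in distinct factors, so the points are general up to $\mathrm{PGL}_2^n$. The enlarged sum has maximal rank by Fact 1. The actual sum is therefore direct or has codimension at most $j+\eta\le p$. Restoring the $p$ general vectors gives maximal rank. $\square$

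**Lemma 2.** *Let $A$ and $F\neq\emptyset$ be subsets of a finite set of general points. Then $\sum_{a\in A}T_a+\sum_{b\in F}\langle\phi(b)\rangle$ has maximal rank, except possibly when $N=4$, $|A|=3$ and $A\subset F$.*

*Proof.* We first show by induction that a line $\langle\phi(b)\rangle$ is good. This does not depend on $b$, since $\phi(b)\notin V^0$, and it is clear for $N=1$. Apply Lemma 1 with $B_0$ such a line and $B_1=0$, so that $pn+j=2^n-1$. Both inequalities follow from $j\le p$. For $n=1,2,3,4$ we have $(p,j)=(1,0),(1,1),(2,1),(3,3)$, and for $n\ge5$ we have $p\ge n$.

For $n=4$ the proof of Lemma 1 still works. The exception in Fact 1 arises only when there is no point of type II. In that case the three hyperplanes of type III are independent, because they miss the components (2) of the unique relation.

Thus $S=\sum_{a\in A}T_a$ is direct or equals $V^0$. In the latter case we are done. Otherwise, by Fact 1, the vectors $\phi(a)$ with $a\in A$ have rank $\rho=\min(|A|,2^N-N|A|)$ modulo $S$, or rank $\rho=2$ if $(N,|A|)=(4,3)$. By symmetry, any $\rho$ of them are independent modulo $S$. Add the points of $F\cap A$, and then the general points of $F\setminus A$. $\square$

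The next lemma allows an arbitrary subspace of $T_a$, even one that depends on the other points.

**Lemma 3.** *Suppose $N\ge7$ and $D<2N$, or $N=6$ and $D\le9$. Let $F$ consist of $D+1$ general points, and put $E=\langle\phi(F)\rangle$. Let $a$ belong to $F$ or be a further general point. Let $B^-$ be $E$, or $E+T_b$ with $b\in F\setminus\{a\}$, and put $B^+=B^-\oplus T_a$. Then every $B$ with $B^-\subsetneq B\subset B^+$ is good.*

*Proof.* The sums defining $B^\pm$ are direct by Lemma 2. Since Grassmannians are complete, the conclusion is an open condition on $(B^-,B^+)$, and we may check it in a limit.

Send the last coordinate of every point to $\infty$, except that when $B^-=E$ we give one point of $F\setminus\{a\}$ last coordinate $0$. As $x\to\infty$,

$$\langle\phi(b',x)\rangle\to0\oplus\langle\phi(b')\rangle,\qquad \hat T_{(b',x)}\to\langle\phi(b')\rangle\oplus\hat T_{b'}.$$

Hence the limits split as $B_0^\pm\oplus B_1^\pm$. The space $B_0^-$ is spanned by one general point, and $B_0^+$ by one or two. The space $B_1^+$ is a direct sum as in Lemma 1, because its dimension count is at most $D+2N\le2^n$.

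Rescaling the last coordinate preserves goodness and fixes these limits. So we may also degenerate $B$ to a split space $B_0\oplus B_1$ between them. Then $B_0$ is good by Lemma 2, its codimension is $2^n-1$ or $2^n-2$, and $\eta\le n$. It remains to check the inequalities of Lemma 1, using $\dim B\le D+1+2N$.

- For $N=6$: $p=6$, $j\le1$, and $22+42\le64$.
- For $N=7$: $p=10$, $j\le3$, and $28+91\le128$.
- For $N\ge8$: $p\ge2n$, and $4N+N(2^n/n+n-1)\le2^N$. $\square$

## A.3 Combining Domains

Let $\mathcal C\subset\mathbb C^r$ be the Zariski closure of the cone over the latent family. For a smooth point $w$, let $E(w)$ be the image under $M$ of the tangent space to $\mathcal C$. For positive $w$, this tangent space is $wH$. Write $T_z=T_{a_z}$ and $U=\bigoplus_zT_z$.

We use only nonnegative $w_k$ with $\dim E(w_k)=d+1$. The Jacobian of (1) is then injective exactly when the system

$$\sum_zw_{k,z}u_z\in E(w_k),\qquad k=1,\dots,K,\tag{3}$$

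has no nonzero solution $u\in U$. Injectivity at one parameter gives injectivity almost everywhere, and hence local identifiability. If the Jacobian is generically not injective, the constant rank theorem rules out local identifiability.

Say that $k$ domains *reduce* $U$ to $U'$ if, along some sequence of choices of $w_1,\dots,w_k$, every linear form vanishing on $U'$ is a limit of linear consequences of (3). A diagonal sequence shows that reductions can be composed, so the next domain may be analyzed on $U'$ alone. A reduction to $0$ proves injectivity, because spanning $U^*$ is an open condition.

Fix an enumeration of the states, and call an interval of it a *piece*. To *clear* a piece is to reduce the sum of the $T_z$ over that piece and all later states to the sum over the later states.

We degenerate the weights as in the tropical method of Draisma (2008). Let $\omega\in H$ take distinct values on the states, and put $w_z(s)=s^{\omega(z)}$. Take an echelon basis of $H$ for the increasing order of $\omega$, and let $F_\omega$ be its $d+1$ leading states. As $s\to0^+$,

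$$E(w(s))\to E_\omega:=\langle\phi(a_z):z\in F_\omega\rangle .$$

Under Assumption 2 we take $\omega(z)=\sum_j\omega_j|z_j-v_j|$ with $\omega_j>0$. Then $F_\omega$ consists of the *base* $v$ and its $D$ neighbors in the cube.

An interval $W$ with last state $y$ is *fitted* by $\omega$ if $\omega(y)$ is the largest value on $W$ and is smaller than the value at every later state.

**Lemma 4.** *Cover a piece by intervals $W_1,\dots,W_\kappa$, called windows, each starting at the last state of the preceding window or immediately after it. Let $\omega_k$ fit $W_k$. Suppose that the system*

$$\sum_{z\in W_k}u_z\in E_{\omega_k},\qquad k=1,\dots,\kappa,\tag{4}$$

*has only the zero solution on the piece. Then $\kappa$ domains clear the piece.*

*Proof.* Let $y_k$ be the last state of $W_k$, and let $\Lambda_k$ be the space of $y_k$-components of solutions of the first $k$ equations. We show that $k$ domains reduce the components before $y_k$ to $0$ and the component at $y_k$ to $\Lambda_k$.

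Let $U'=\bigoplus U'_z$ be the space left after $k-1$ steps. The sum $E_{\omega_k}+\sum_{z\in W_k\setminus\{y_k\}}U'_z$ is direct. Otherwise the first $k$ equations would have a nonzero solution with $u_{y_k}=0$, and its extension by zero would solve (4).

Fix $z\in W_k$. Let $h\in V^*$ vanish on $E_{\omega_k}$ and on every $U'_{z'}$ with $\omega_k(z')<\omega_k(z)$. By directness, $h$ is a limit of forms $h_s$ vanishing on $E(w(s))$ and on the same spaces $U'_{z'}$. On $U'$ we then have

$$s^{-\omega_k(z)}\,h_s\Big(\sum_{z'}w_{z'}(s)u_{z'}\Big)\to h(u_z).$$

These forms cut $U'_z$ down to $0$ for $z\ne y_k$, and to $\Lambda_k$ for $z=y_k$. $\square$

## A.4 Proofs

### A.4.1 Proof of Theorem 1

If $Kc<Nr$, there are more unknowns than equations. For sufficiency, enumerate the states in binary order, so that $\omega(z)=\sum_j2^{j-1}z_j$ fits every interval. Use $K_1$ disjoint windows of at most $q=\lfloor c/N\rfloor$ states. Lemma 2 verifies the hypothesis of Lemma 4 unless $N=4$ and $q=3$.

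In that case $d\le3$. If $D\le2$, the same number of windows of size two suffices. If $D=d=3$, then $F_\omega=\{0,1,2,4\}$, and the windows $\{0,1\},\{2,3,4\},\{5,6,7\}$ avoid the exception. $\square$

### A.4.2 Proof of Theorem 2

Write $w_z(t)=\prod_jt_j^{z_j}(1-t_j)^{1-z_j}$ and $f(t)=Mw(t)$. Let $A_i(t)$ and $A_{ik}(t)$ be the coordinates of $f$ giving the means of $X_i$ and $X_iX_k$.

**Necessity.** The count is necessary by Theorem 1. Let $N=D=2$. The polynomial $C=A_{12}-A_1A_2$ has degree at most two in each variable and vanishes on $\{0,1\}^2$. Hence

$$C=(t_1^2-t_1)P(t_2)+(t_2^2-t_2)Q(t_1).$$

Define affine functions by $\xi_1(i)=(2i-1)Q(i)$ and $\xi_2(i)=-(2i-1)P(i)$ for $i=0,1$. The field $\xi=\xi_1(t_1)\partial_1+\xi_2(t_2)\partial_2$ satisfies $\xi C=0$ at all four states. If this field is zero, any nonzero field of the same form has that property, and we use it instead.

Thus $u_z=(\xi f)(z)$ lies in $T_z$. Since $\xi f$ is affine in each variable, $\sum_zw_z(t)u_z=(\xi f)(t)$. Combining $u$ with the variation $-\xi$ of the latent parameters in each domain gives a nonzero kernel vector at general parameters, for every $K$.

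**Sufficiency.** We must clear all states with $K_0=\lceil Nr/c\rceil$ domains. Theorem 1 does so when $K_1=K_0$. This covers $c=N$ and

$$(N,D)=(3,1),(4,1),(4,2),(4,3),(5,1),(5,2),(5,3),(5,5).$$

Otherwise, list the $Nr$ columns state by state and cut the list into $K_0$ *blocks*. Unless stated otherwise, every block but the last has $c$ columns. Let $c_k$ be the size of block $k$, and let $W_k$ be the set of states it meets, with last state $y_k$.

**Case 1: $N\ge7$ and $D<2N$, or $N=6$ and $D\le9$.** Use the binary order, one piece, and the $\omega$ of Theorem 1. Then $F_\omega$ consists of $0$ and the powers of two. We claim that the solutions of the first $k$ equations (4) project isomorphically onto $\Lambda_k$, and that $\dim\Lambda_k$ is the number of columns of $y_k$ after block $k$. At the last block, this gives the hypothesis of Lemma 4.

Let $z_0$ be the first state of $W_k$. Put $\Lambda=\Lambda_{k-1}$ if $z_0=y_{k-1}$, and $\Lambda=T_{z_0}$ otherwise. The inductive step follows by counting dimensions, once

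$$E_\omega+\Lambda+\sum_{z\in W_k\setminus\{z_0\}}T_z\tag{5}$$

is known to have maximal rank both with and without its last summand.

For $k=1$ this is Lemma 2. For $k\ge2$, the states of $W_k\setminus\{z_0\}$ lie strictly between $(k-1)c/N$ and $kc/N$, so at most one is a power of two. The others occur neither in $F_\omega$ nor in an earlier window. They are therefore general relative to $E_\omega$ and $\Lambda$, and Lemma 3 applies.

**Case 2: $c>N$ and**

$$N\lceil c/N\rceil+\lceil\log_2c\rceil+2\le2^N.\tag{6}$$

Inequality (6) holds whenever $D\ge2N$, since its left side is at most $c+2N+1$. It also holds for $(4,7)$, for $(5,D)$ with $6\le D\le9$, and for $(6,10)$ and $(6,11)$.

Enumerate the states by the Gray code $G(x)=x\oplus\lfloor x/2\rfloor$, where $\oplus$ is bitwise addition. Consecutive states are then neighbors. If $c\ge2N$, put the short block first. End a piece wherever a block and a state end together, so that each piece has at most $c$ states.

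Put $\beta=\lceil\log_2c\rceil$. The step from $x-1$ to $x$ changes a bit above the lowest $\beta$ only if $2^\beta$ divides $x$. Each piece therefore lies in a subcube $Q$ spanned by the lowest $\beta$ directions and one other. By (6), $\beta+1\le D$.

*The windows of a piece can be fitted with distinct bases in $Q$.* If $c<2N$, a window has at most three states. Take its penultimate state as the base, or its only state if it has just one. Give weight 1 to the direction of the preceding state, weight 2 to that of the next state, and larger powers of two to the rest.

If $c\ge2N$ and the window ends at position $y$, take $v=\lfloor y/2\rfloor$ and let $\omega(z)$ be the binary value of $z\oplus v$. We have

$$G(x)\oplus v=x\oplus\lfloor(x\oplus y)/2\rfloor .$$

This number agrees with $x$ at and above the highest bit where $x$ and $y$ differ. It therefore compares with $y$ as $x$ does, so $\omega$ fits the window. Now project $v$ to $Q$ and give very large weights to the directions outside $Q$. This preserves the fit. The last positions of the windows differ by at least 2 and at most $2^\beta$, so the projected bases are distinct.

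*Reduction to Rado's condition.* Let $F'_k$ consist of the $k$th base and its neighbors in $Q$, and let $E'_k$ be the span of their vectors $\phi(a_z)$. The other neighbors lie outside $Q$ and are distinct for different $k$. Write (4) as a linear system whose unknowns include the coefficients of the generators of each $E_{\omega_k}$. Each outside vector occurs in just one column of this system, so its maximal minors are multilinear in these vectors.

Since $\phi(\mathbb C^N)$ spans $V$, we may replace the outside vectors by arbitrary vectors when proving that a minor is nonzero. The annihilator of $E_{\omega_k}$ then becomes an arbitrary $c$-dimensional subspace of $(E'_k)^\perp$. Put

$$R_k=\Big\{u\mapsto h\Big(\sum_{z\in W_k}u_z\Big):h\in (E'_k)^\perp\Big\}.$$

By Fact 2, the hypothesis of Lemma 4 follows from

$$\dim\sum_{k\in I}R_k\ge\sum_{k\in I}c_k.\tag{7}$$

Disjoint windows involve disjoint unknowns, so we need only consider runs $I$ of consecutive windows.

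*Verification of (7).* Let $q=\lceil c/N\rceil$. A window has at most $q+1$ states. Inequality (6) excludes $(N,q)=(4,3)$. So by (6) and Lemma 2, $R_k$ has full rank on any $q$ or fewer states of $W_k$.

If some window of the run has at most $q$ states, a common zero of the $R_k$ vanishes on it, then on its neighbors, and so on along the run. Otherwise each window contributes $q$ states beyond those of its predecessor, and the rank is at least $Nq|I|$. In both cases (7) holds.

**Case 3: $1\le c<N$ and $N\ge3$.** Use the Gray order and pieces of $\max(c,2)$ states, the last possibly shorter. Pieces then end at block boundaries. Consider a piece $z_1,\dots,z_l$. If it has only one state, adjoin the preceding state as $z_1$, with no columns to determine. We have $(N+1)l\le N^2-1\le2^N$.

We use domains supported on the edges $(z_{i-1},z_i)$, which we call edge $i$. Their equations (3) involve no later $u_z$, so it suffices to show that they have full rank on the piece for some $a$. On an edge $(z,z')$, the space $E(w)$ is generated by $\phi(a_z)$, $\phi(a_{z'})$ and, for each other direction $j$, the vector

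$$w_z\phi(a_{z\oplus e_j})+w_{z'}\phi(a_{z'\oplus e_j}).\tag{8}$$

For $i\ge2$, let $k_i$ be the block containing the first column of $z_i$. Assign a block $k$ ending in $z_p$ to edge $i=\max(p,2)$, with weights in the ratio $1:s^{2(k-k_i)}$.

For a column $\gamma$ of $z_p$ lying in block $k$, put $i=\max(p,2)$ and $\lambda=k-k_i$. If $\lambda\ne0$, reserve for $\gamma$ its own direction $j$, not used by the path. This is possible because block $k_2$ needs none and

$$(Nl-c)+(l-1)\le2^N-1-c=D.$$

Let $z'$ be the endpoint of edge $i$ other than $z_p$. Choose the parameter of $z'\oplus e_j$ by changing one coordinate of $a_{z_p}$, so that

$$\phi(a_{z'\oplus e_j})=\phi(a_{z_p})+s^{2|\lambda|-1}\gamma .$$

Keep all other parameters general and let $s\to\infty$. On edge $i$, the rescaled vector (8) in direction $j$ tends to $\gamma$ exactly for the blocks before $k$ if $p\ge2$, and exactly for the blocks after $k$ if $p=1$. It never tends to $\gamma$ for block $k$ itself: if that block is assigned to another edge, this is edge $i+1$, which does not contain $z'$.

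Each limiting generator for a block is thus either a column outside the block or a sum of one or two vectors $\phi(a_z)$. Different sums use disjoint states. These generators and the columns of the block are jointly independent, for the following reasons.

- Those involving only the piece are independent by Fact 1. When $N=4$ and $l=3$, the unique relation needs every column, and the first columns of $z_2$ and $z_3$ never occur together.
- Each remaining generator involves its own general point, and there are at most $D+1+c=2^N$ vectors in all.

So $E(w_k)$ tends to the span $E_k$ of the limiting generators. The equation of block $k$ tends to $u_{z_1}\in E_k$, to $u_{z_{i-1}}+u_{z_i}\in E_k$, or to $u_{z_i}\in E_k$, according as $k<k_i$, $k=k_i$ or $k>k_i$.

Take the blocks in the order $k_2,k_2-1,\dots,1,k_2+1,k_2+2,\dots$. In each equation, every column outside the current block either lies in $E_k$ or already has coefficient zero. The coefficients of the current block therefore vanish, and the piece is cleared.

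**Case 4: the six remaining pairs.** These are $(3,2),(3,3),(4,4),(4,5),(4,6)$ and $(5,4)$. For the first five we use the Gray order and the reduction in Case 2, and verify (7) from the relations in Section A.1. States are numbered by their position in the piece.

*$(3,2)$ and $(3,3)$.* Use blocks of four columns, which gives $K_0=3$ and $K_0=6$ blocks. Each piece is a square $Q$ with windows $\{0,1\},\{1,2\},\{2,3\}$ and bases $0,1,2$. The sets $F'_k$ are three different triples. Each $R_k$ has rank 5, and its kernel on $W_k$ has nonzero components of the form (2). Adjacent windows prescribe different directions at their common state. So every run of two or more windows has full rank.

*$(4,5)$ and $(4,6)$.* Here $c=10$ and $c=9$. A piece has at most nine states and lies in a 4-dimensional $Q$. Each full block meets three states, and we take the middle one as its base. Then $F'_k$ consists of $W_k$ and two more points, so $R_k$ has rank 11, with kernel given by (2). As before, longer runs have full rank. The final short block is a piece of at most two states and is covered by Lemma 2.

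*$(4,4)$.* Take the two 3-dimensional halves as pieces, each with blocks of sizes $11,10,11$. The windows are $\{0,1,2\},\{2,3,4,5\},\{5,6,7\}$. The rule $v=\lfloor y/2\rfloor$ gives bases at positions $1,3,2$, with

$$F'_1=\{0,1,2,6\},\qquad F'_2=\{0,2,3,4\},\qquad F'_3=\{1,2,3,5\}.$$

The ranks of $R_1$ and $R_3$ are 11 and 12. The rank of $R_2$ is 11 on $\{2,3,4\}$ and 12 on $\{3,4,5\}$. Adjacent pairs therefore have rank at least 23. A common zero of all three vanishes on $\{5,6,7\}$. It then vanishes everywhere, because $\ell(a_2;a_0,a_1)$ and $\ell(a_2;a_3,a_4)$ are not parallel.

*$(5,4)$.* Follow Case 1. The windows are $\{0,\dots,5\},\{5,\dots,10\},\{10,\dots,15\}$, and Lemma 2 handles the first. For the other two we specialize as in Lemma 3, but give last coordinate $0$ to three, respectively four, of the states $0,1,2,4$. Then $B_0$ is spanned by four general points. By Lemma 2, three new points of type I fill the first summand exactly. They also add three general vectors to the second.

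In the second window, $B_1$ is the direct sum of a point, the space $\hat T$ coming from state 8, and a 3-dimensional subspace of another $\hat T$. It remains direct with the three vectors. A further point of type II raises the dimension of $B_1$ to at least $14+1-2=13$, and the three vectors then fill $V_4$.

In the third window, $B_1$ is the sum of a point and a line in some $\hat T$. Two general points of type II keep the sum direct, because the direction (2) varies with them and so avoids that line. The three vectors bring the dimension to 15. Thus (5) has the required ranks in both windows. $\square$

### A.4.3 Proof of Theorem 3

**Lemma 5.** *Let $c\ge1$ and let $a$ be general.*

1. *$Mw\ne0$ for every nonzero $w\in\mathcal C$.*
2. *For general $w\in\mathcal C$ and any permutation $\Pi$ of the states, $Mw=Mw'$ with $w'\in\Pi\mathcal C$ implies $w'=w$.*
3. *If $c>N$, $w\in\mathcal C$ and $Mw=\phi(b)$, then $w$ is a point mass.*

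*Proof.* The toric cone $\mathcal C$ is a finite union of torus orbits. On each orbit the support $F$ is constant. The tangent space $\Theta$ to the orbit at $w$ contains $w$ and has dimension at most $\min(|F|,d+1)$. If a statement fails for general $a$, a counterexample can be chosen locally as a holomorphic function of $a$ within one orbit. We differentiate it with respect to each $a_z$. By Lemma 2,

$$\dim\sum_{z\in F}T_z=\min(N|F|,2^N-1).$$

(1) Differentiating $Mw=0$ gives $T_z\subset M\Theta$ for $z\in F$. But $\dim M\Theta\le\min(|F|-1,d)$, which is too small.

(2) Hold $w$ fixed, with nonzero coordinate sum. Any $2^N$ of the vectors $\phi(a_z)$ are independent, so a nonzero $w-w'$ has more than $2^N$ nonzero entries. Differentiation gives $V^0\subset M\Theta'$, where $\Theta'$ is tangent to the orbit of $w'$. Also $M\Theta'$ contains $Mw'\notin V^0$. Hence $2^N\le d+1$, contradicting $c\ge1$.

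(3) Differentiation gives $T_z\subset(M\Theta\cap V^0)+T_b$ for $z\in F$. Therefore

$$\min(N|F|,2^N-1)\le\min(|F|-1,d)+N.$$

Since $d+N<2^N-1$, this forces $(N-1)(|F|-1)\le0$. $\square$

Now suppose that $K-1$ domains give local identifiability. Almost every real parameter $(a,w_1,\dots,w_K)$ is generic over $\mathbb Q$, meaning that it lies in no proper subvariety defined over $\mathbb Q$. Fix such a parameter, and let $(a',w'_1,\dots,w'_K)$ have the same moments.

The moments of the first $K-1$ domains have transcendence degree $Nr+(K-1)d$. So $a'$ is also generic, and it is algebraic over those moments. The point $w_K$ is then generic over the field generated by $a$ and $a'$.

By Lemma 5(1), both $M\mathcal C$ and $M'\mathcal C$ are closed and irreducible of dimension $d+1$. Since $Mw_K\in M'\mathcal C$, we conclude that

$$M\mathcal C=M'\mathcal C.\tag{9}$$

The cone $\mathcal C$ contains all point masses, so each $\phi(a'_z)$ lies in $M\mathcal C$. When $c>N$, Lemma 5(3) shows that each $a'_z$ is one of the $a_z$. The $a'_z$ are distinct, so they are a permutation of the $a_z$. By Lemma 5(2), the same permutation matches $w'_k$ with $w_k$ for every $k$. Together with Theorem 1, this proves Theorem 3. $\square$

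### A.4.4 Proof of Theorem 4

By Theorem 2, the preceding argument gives (9).

If $c>N$, it also gives a permutation of the states. This permutation carries a point of $\mathcal C$ to a generic point of $\mathcal C$, so it preserves $\mathcal C$. Two point masses are joined by a line of product distributions exactly when their states are neighbors. The permutation is therefore a symmetry of the cube, as required.

Now let $c\le N$. By Lemma 5(1) and (2), the maps $f(t)=Mw(t)$ and $f'(t)=M'w(t)$ extend to finite birational morphisms from $(\mathbb P^1)^D$ onto their images. These images coincide by (9). Uniqueness of normalization gives $f'=f\circ g$ for an automorphism $g$ of $(\mathbb P^1)^D$.

Under either map, the preimage of $\mathbb PV^0$ is the complement of $\mathbb C^D$. So $g$ permutes the coordinates and acts affinely on each. It sends $\{0,1\}^D$ to a box

$$\Gamma=\prod_j\{\alpha_j,\beta_j\},\qquad\alpha_j\neq\beta_j,$$

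with $f(\Gamma)\subset\phi(\mathbb C^N)$. In particular,

$$A_{ik}(t)=A_i(t)A_k(t)\qquad(t\in\Gamma,\ i\ne k).\tag{10}$$

It remains to show that $\Gamma=\{0,1\}^D$. Then $g$ is a symmetry of the cube, and Lemma 5(2) identifies the weights.

For $(N,D)=(2,1)$, the difference of the two sides of (10) is a nonzero multiple of $t(1-t)$, which proves the claim. In every other case $N\ge3$, and $c\le N$ gives $D\ge4$.

Fix a box other than $\{0,1\}^D$. After a symmetry of the cube, we may assume $\alpha_1\beta_1\ne0$. Equations (10) are homogeneous quadrics in $a$ and define a cone $Z_\Gamma\subset\mathbb C^{Nr}$. Consider the linear space

$$L=\Big\{a:\ a_z=0\text{ whenever }z_1=0,\ \text{ and }\sum_i(a_z)_i=0\text{ for all }z\Big\},$$

of dimension $(N-1)2^{D-1}$. On $L$ we have $A_i=t_1B_i$ and $A_{ik}=t_1B_{ik}$, where the $B$'s depend only on $t_2,\dots,t_D$ and $\sum_iB_i=0$.

Equation (10) at the two nonzero values $t_1=\alpha_1,\beta_1$ forces $B_iB_k=0$ for all $i\ne k$ on the remaining box. At each of its points, at most one $B_i$ is nonzero and their sum is zero, so all vanish. Each $B_i$ is affine in every variable, so it vanishes identically. Thus $Z_\Gamma\cap L=\{0\}$.

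Every component of the cone $Z_\Gamma$ consequently has codimension at least

$$(N-1)2^{D-1}\ge2^D>2D.$$

Boxes form a family of dimension $2D$, so a generic $a$ belongs to no such $Z_\Gamma$. Hence $\Gamma=\{0,1\}^D$. This proves Theorem 4, and Corollary 1 follows from Theorems 2 and 4. $\square$
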